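\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\renewcommand{\baselinestretch}{1.1}
\allowdisplaybreaks

\begin{document}

\title{Terminal Traces and Classification of Nonnegative Solutions to Degenerate Parabolic Equations with Analytic or H\"ormander Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $-\partial_tu=Lu-g(t,y,u)$ with arbitrary singular behaviour at the terminal time. Here $L$ generates a possibly degenerate diffusion with smooth deterministic coefficients subject to standard derivative bounds, and $g$ is convex with superlinear power growth. Such equations arise in optimal portfolio liquidation. We assume that near each terminal point the coefficients of $L$ are real-analytic or satisfy the parabolic H\"ormander condition. We prove that every nonnegative mild solution that is bounded on compact time intervals before the terminal time is an increasing limit of solutions with measure terminal values, and that it is determined by its fine trace. In the analytic case no non-degeneracy of any kind is required. Both conclusions fail for some equations with $C^\infty$ coefficients. The proof rests on a new inequality for Feynman--Kac functionals of degenerate diffusions.
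\end{abstract}

\bigskip

{\bf AMS Subject Classification:} 35K65, 35K58, 60H30, 93E20

{\bf Keywords:} degenerate parabolic equation, singular terminal value, fine trace, $\sigma$-moderate solution, portfolio liquidation.

\section{Introduction}

Fix a horizon $T\in(0,\infty)$, an $m$-dimensional Brownian motion $W$, and an independent Poisson random measure $\pi$ with finite characteristic measure $\mu$ on a Borel set $\mathcal Z$. Consider the control problem
\[
\min_{\xi,\rho}E\bigg[\int_0^T\!\!\Big(\eta_s(y_s)|\xi_s|^2+\lambda_s(y_s)|x_s|^2+\int_{\mathcal Z}\gamma_s(y_s,z)|\rho_s(z)|^2\mu(dz)\Big)ds+\phi(y_T)|x_T|^2\bigg]
\]
subject to
\begin{equation}\label{state}
dx_t=-\xi_t\,dt-\int_{\mathcal Z}\rho_t(z)\,\pi(dz,dt),\qquad dy_t=b(t,y_t)\,dt+\sigma(t,y_t)\,dW_t .
\end{equation}
In liquidation models $x$ is an investor's position, $\xi$ her trading rate and $\rho$ her order in a crossing network. The $d$-dimensional factor $y$ drives the costs. For deterministic coefficients the ansatz $u_t(y)x^2$ for the value function leads to the Hamilton--Jacobi--Bellman equation
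\begin{equation}\label{HJB}
-\partial_tu=Lu+\lambda-\frac{u^2}{\eta}-\int_{\mathcal Z}\frac{u^2}{\gamma+u}\,\mu(dz),\qquad L\triangleq\tfrac12\,\mathrm{tr}(\sigma\sigma^*D^2)+b^*D .
\end{equation}

The liquidation constraint $x_T=0$ corresponds to the terminal value $\phi\equiv+\infty$; see \cite{AJK,GHQ,GHS}. Horst, Qiu and Zhang \cite{HQZ} pointed out that natural factors, such as the volume weighted average price (VWAP), make $L$ degenerate. For $\phi\equiv+\infty$ they proved existence and uniqueness in a Sobolev class, even for random coefficients, under a bound on the oscillation of $\eta$. If liquidation is required only for some values of $y_T$, the terminal value is singular on part of the state space. Minimal solutions and supersolutions of such problems were constructed by Popier \cite{Popier} and by Kruse and Popier \cite{KP}. A terminal function, however, does not describe a solution in general. Already for one-dimensional Brownian motion, a continuum of solutions vanish at time $T$ outside a single point. This raises a basic question: \emph{which terminal data can a nonnegative solution of the degenerate equation \eqref{HJB} have, and do these data determine it?}

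For the Laplacian with absorption $u^q$ this question has a long history, which is linked to liquidation through superprocesses \cite{Schied}. If $q<1+2/d$, a closed singular set and a Radon measure on its complement determine the solution \cite{LeGall,MV99}. For $q=2$ this covers only $d=1$, and in the supercritical range these data do not suffice. Dynkin and Kuznetsov \cite{DK} introduced the \emph{fine trace} in the elliptic setting. They showed that it determines the \emph{$\sigma$-moderate} solutions, that is, the increasing limits of solutions with measure data. That all solutions of $\Delta u=u^q$ in a smooth domain are $\sigma$-moderate was proved by Mselati \cite{Mselati} for $q=2$, by Dynkin \cite{Dynkin} for $q\le2$ and by Marcus \cite{Marcus} in general. Gkikas and V\'eron \cite{GV} obtained the corresponding theorem for the heat equation, building on the capacitary estimates of Marcus and V\'eron \cite{MV13}.

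These proofs rely on two-sided kernel estimates and on Bessel capacities. For the factors considered in \cite{HQZ} such tools are not available. The time integral of a positive price is monotone, so its law admits no Gaussian lower bound. A general degenerate diffusion has no transition density at all. We are not aware of an earlier classification for degenerate $L$, even for Kolmogorov's operator.

In this paper we classify the nonnegative mild solutions, bounded on compact time intervals before $T$, of
\begin{equation}\label{PDE}
-\partial_tu_t(y)=Lu_t(y)-g(t,y,u_t(y)),\qquad (t,y)\in[0,T)\times\bR^d .
\end{equation}
The function $g$ is measurable in $(t,y)$, convex in $u$, and grows like $u^q$ for some $q>1$. Equation \eqref{HJB} reduces to this form. The coefficients of $L$ are deterministic and smooth, and satisfy standard derivative bounds. Our only structural assumption is that near each terminal point they are \emph{real-analytic}, or else satisfy the \emph{parabolic H\"ormander condition}, in which brackets with the drift are allowed. We prove that all solutions are $\sigma$-moderate and that the fine trace determines them. In the analytic case the rank of $\sigma$ may vary arbitrarily and the operator need not be hypoelliptic. Analyticity cannot be weakened to smoothness: we construct an equation $-\partial_tu=\frac12\sigma(t)^2\partial^2_yu-u^2$ with $\sigma\in C^\infty$ that has a nonzero solution with zero trace.

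As in \cite{DK,GV,Marcus}, we regard a solution as solving a linear equation with a potential $0\le V\le K/(T-t)$. The new ingredient is an inequality of the form
\begin{equation}\label{intro}
E\,e^{-\beta\int V}\le C\Big(E\,e^{-\int V}\Big)^{1+\alpha}\qquad(\beta>1)
\end{equation}
along the time-reversed diffusion, where $\alpha>0$ and $C$ do not depend on $V$. We derive it from Kusuoka's integration by parts formula \cite{Kusuoka}, without estimating any kernel. We then charge a small price for the mass of the terminal penalty and maximize the value net of this price. Inequality \eqref{intro} shows that a penalty of bounded mass produces almost the whole value, and this yields $\sigma$-moderateness.

Section 2 contains the notation and the main result. Section 3 proves that solutions are $\sigma$-moderate, Section 4 deduces the classification, and Section 5 gives the counterexample. The appendix recalls Kusuoka's formula and collects facts on equations with bounded terminal values.

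\section{Preliminaries and Main Result}

\subsection{Notation}

Let $Q\triangleq[0,T)\times\bR^d$. A \emph{strip} is a set $[0,\tau]\times\bR^d$ with $\tau<T$, and $B_R$ is the closed ball of radius $R$ about the origin. The symbols $D$ and $D^2$ stand for derivatives in $y$. We put
\[
\langle f,\psi\rangle\triangleq\int_{\bR^d}f\psi\,dy,\qquad \theta(y)\triangleq(1+|y|^2)^{-d},\qquad \|f\|_\theta\triangleq\langle|f|,\theta\rangle ,
\]
and $L^p_\theta(Q)\triangleq L^p(Q,\theta\,dy\,dt)$. For random variables, $\|\cdot\|_p$ is the $L^p$-norm. The constant $C$ may change from line to line.

Let $a\triangleq\sigma\sigma^*$. Regarding the columns $\sigma_1,\dots,\sigma_m$ of $\sigma$ as vector fields, we write $L=\frac12\sum_{j=1}^m\sigma_j^2+\sigma_0$. The formal adjoint is
\[
L^*=\tfrac12\,\mathrm{tr}(aD^2)+\hat b^*D+c,\qquad \hat b^i\triangleq\sum_j\partial_ja^{ij}-b^i,\qquad c\triangleq\tfrac12\sum_{i,j}\partial_{ij}a^{ij}-\mathrm{div}\,b .
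\]
Under (H.1) below, $\hat b$ is Lipschitz in $y$ and $c$ is bounded. For $r\le T$ and $z\in\bR^d$ let $\hat\bP_{r,z}$ be the law of the \emph{reversed diffusion}
\[
dX_s=\hat b(r-s,X_s)\,ds+\sigma(r-s,X_s)\,dW_s,\quad X_0=z,\qquad Z_s\triangleq(r-s,X_s),\quad s\in[0,r].
\]
Let $y^{t,y}$ be the factor in \eqref{state} started from $y$ at time $t$. For Borel $V\ge0$ and $t\le r$ we define
\[
P^V_{t,r}f(y)\triangleq E\Big[e^{-\int_t^rV(s,y^{t,y}_s)ds}f(y_r^{t,y})\Big],\qquad
\hat P^V_{r,t}\psi(z)\triangleq\hat E_{r,z}\Big[e^{\int_0^{r-t}(c-V)(Z_s)ds}\psi(X_{r-t})\Big],
\]
and we omit $V$ if it is zero. For $f,\psi\ge0$ and $j=1,2$ one has (see Appendix \ref{app-dual})
\begin{equation}\label{dual}
\langle P^V_{t,r}f,\psi\rangle=\langle f,\hat P^V_{r,t}\psi\rangle,\qquad C^{-1}\theta^j\le\hat P_{r,t}\theta^j\le C\theta^j .
\end{equation}
In particular, these operators respect Lebesgue null sets, and $\|P_{t,r}f\|_\theta\le C\|f\|_\theta$.

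\subsection{Assumptions and main result}

\begin{defn}\label{def-sol}
A \emph{solution} of \eqref{PDE} is a Borel function $u:Q\to[0,\infty)$ that is bounded on strips and satisfies, for all $0\le t\le r<T$,
\begin{equation}\label{mild}
u_t=P_{t,r}u_r-\int_t^rP_{t,s}\,g(s,\cdot,u_s)\,ds\qquad\text{a.e. in }\bR^d .
\end{equation}
Relations between solutions are understood a.e.\ in $\bR^d$ for every $t$. A solution is \emph{moderate} if $\sup_{t<T}\|u_t\|_\theta<\infty$. It is \emph{$\sigma$-moderate} if it is the limit of an increasing sequence of moderate solutions. It has the \emph{terminal value} $\nu$ if $u_t\,dy\to\nu$ vaguely as $t\uparrow T$.
\end{defn}

\begin{ass}\mbox{}
\begin{itemize}
\item[(H.1)] The functions $b$ and $\sigma$ are $C^\infty$ on a neighbourhood of $[0,T]\times\bR^d$. The derivatives $Db$, $D\sigma$ and $D^2a$ are bounded on $[0,T]\times\bR^d$.
\item[(H.2)] The function $g:Q\times[0,\infty)\to[0,\infty)$ is Borel, and it is convex and $C^1$ in its last argument. There are $q>1$ and $\kappa,\Lambda>0$ such that $\kappa x^q\le g(t,y,x)\le\Lambda(x+x^q)$.
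\item[(H.3)] For each $z\in\bR^d$ at least one of the following holds:
\begin{itemize}
\item[(a)] $b$ and $\sigma$ are real-analytic in $(t,y)$ near $(T,z)$;
\item[(b)] the fields $\sigma_1,\dots,\sigma_m$, together with the Lie brackets of length at least two of $\partial_t+\sigma_0,\sigma_1,\dots,\sigma_m$, span $\bR^d$ at $(T,z)$.
\end{itemize}
\end{itemize}
\end{ass}

Let $q'\triangleq q/(q-1)$. We usually suppress the arguments $(t,y)$ of $g$, and we write
\[
g[x,x']\triangleq\frac{g(x)-g(x')}{x-x'},\qquad g[x,x]\triangleq g'(x).
\]
This quotient is nondecreasing in each argument. Since $g'(x)\le g(2x)/x$,
\begin{equation}\label{gq}
\kappa x^{q-1}\le g[x,0]\le g[x,x]\le C(1+x^{q-1}).
\end{equation}

The terminal data are described through the reversed diffusion. For Borel $f:Q\to[0,\infty]$ let
\[
\Sigma(f)\triangleq\Big\{z\in\bR^d:\ \int_0^\eps f(Z_s)\,ds=\infty\text{ for all }\eps\in(0,T),\ \ \hat\bP_{T,z}\text{-a.s.}\Big\}.
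\]
If $z\notin\Sigma(f)$, then $f(Z_s)$ is a.s.\ integrable near $s=0$, by Blumenthal's zero-one law. A Borel set is \emph{polar} if it lies in $\Sigma(f)$ for some Borel $f\in L^{q'}_\theta(Q)$. Let $\cN$ be the set of Borel measures $\nu\ge0$ that vanish on polar sets and satisfy $\int\theta\,d\nu<\infty$. This set depends only on $L$ and $q$. We shall see that each $\nu\in\cN$ is the terminal value of exactly one moderate solution $u^\nu$. The next definition is modelled on \cite{DK}.

\begin{defn}\label{def-trace}
A \emph{pair} $(\Gamma,\nu)$ consists of a Borel set $\Gamma\subset\bR^d$ and a $\sigma$-finite measure $\nu$ that vanishes on $\Gamma$ and on polar sets. Put
\[
\cN(\Gamma,\nu)\triangleq\{\varrho\in\cN:\ \varrho\le\nu\text{ on }\bR^d\setminus\Gamma\}.
\]
Pairs are ordered by inclusion of these classes, and pairs with the same class are identified. Let $u^{\Gamma,\nu}$ be the least solution that dominates $u^\varrho$ for all $\varrho\in\cN(\Gamma,\nu)$. The \emph{fine trace} of a solution $u$ is the pair
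\[
\Gamma_u\triangleq\Sigma(u^{q-1}),\qquad \nu_u\triangleq\sup\{\varrho\in\cN:\ \varrho(\Gamma_u)=0,\ u^\varrho\le u\}.
\]
A pair $(\Gamma,\nu)$ is \emph{closed} if no measure in $\cN$ charges $\Gamma_{u^{\Gamma,\nu}}\setminus\Gamma$.
\end{defn}

Section 4 shows that these objects are well defined. In the liquidation problem the feedback trading rate is $ux/\eta$, so the position tends to zero when $u$ is not integrable along the path of the factor. Thus $\Gamma_u$ plays the role of the set on which liquidation is enforced, and $\nu_u$ that of the penalty on the remaining position.

Our main result combines Theorems \ref{thm-sigma}, \ref{thm-trace} and \ref{thm-counter}.

\begin{thm}\label{thm-main}
Assume (H.1)--(H.3).
\begin{itemize}
\item[(i)] Every moderate solution of \eqref{PDE} has a terminal value. This defines an order isomorphism from the moderate solutions onto $\cN$.
\item[(ii)] Every solution of \eqref{PDE} is $\sigma$-moderate.
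\item[(iii)] The fine trace is an order isomorphism from the set of all solutions onto the set of closed pairs. Its inverse is $(\Gamma,\nu)\mapsto u^{\Gamma,\nu}$.
\end{itemize}
Assertion (i) holds without (H.3). Assertions (ii) and (iii) may fail without it, even if $d=1$, $b=0$, $g(x)=x^2$ and $\sigma$ is a $C^\infty$ function of time alone.
\end{thm}

\begin{rmk}
Consider \eqref{HJB} with Borel coefficients such that $\kappa\le\eta\le\Lambda$, $0\le\lambda\le\Lambda$ and $0\le\gamma\le\infty$. Let $g_0(x)\triangleq x^2/\eta+\int x^2(\gamma+x)^{-1}d\mu$, and let $\underline u$ be the bounded nonnegative solution of \eqref{HJB} with terminal value $0$. Since $\underline u_r\le\Lambda(T-r)$, comparison shows that every nonnegative solution dominates $\underline u$. Hence $u\mapsto u-\underline u$ maps the nonnegative solutions of \eqref{HJB} bijectively onto the solutions of \eqref{PDE} with $g(x)=g_0(\underline u+x)-g_0(\underline u)$. This $g$ satisfies (H.2) with $q=2$. Random coefficients, which lead to backward SPDEs \cite{GHQ,HQZ}, are not treated here.
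\end{rmk}

\begin{rmk}
Let $y^1$ be a price and $dy^2_t=k(t)y^1_t\,dt$, with a smooth volume profile $k>0$. Then the VWAP is $y_t^2/\int_0^tk$. If $y^1$ is a Brownian motion, (H.1) and (H.3)(b) hold. If $y^1$ is a geometric Brownian motion and $k$ is analytic near $T$, (H.1) and (H.3)(a) hold. Time-independent affine coefficients always satisfy (H.1) and (H.3)(a), whether or not a transition density exists.
\end{rmk}

\begin{rmk}
Assertions (i) and (ii) characterize removable terminal singularities. Let $\Gamma\subset\bR^d$ be closed. There is a nonzero solution with $u_t\to0$ in $L^1_{loc}(\bR^d\setminus\Gamma)$ if and only if $\Gamma$ carries a nonzero measure in $\cN$.
\end{rmk}

\section{Approximation by moderate solutions}

This section is devoted to the following theorem.

\begin{thm}\label{thm-sigma}
Under (H.1)--(H.3), every solution of \eqref{PDE} is $\sigma$-moderate.
\end{thm}

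We first prove \eqref{intro} for a \emph{model diffusion}, by which we mean a diffusion $Y$ on $\bR^n$ that satisfies the hypotheses of Theorem \ref{thm-K}. Its starting point is deterministic, and no constant below depends on this point. The first lemma says that $Y$ mixes on the logarithmic time scale, and that the influence of rare events decays faster than any power.

\begin{lem}\label{lem-mix}
Let $0<2r\le r'\le1$ and $\delta\triangleq r/r'$. Let $H\ge0$ be a bounded function of one of the variables $Y_r$, $Y_{r'}$, with $EH=1$. Let $H'$ be its conditional expectation given the other variable. Then, for every integer $N\ge1$,
\begin{align}
\Var H'&\le C\delta\Var H,\label{mix1}\\
\|H'\|_2^2&\le C_N\big(\|H\|_2^{3/2}+\delta^N\|H\|_2^2\big).\label{mix2}
\end{align}
\end{lem}

\begin{proof}
Let $\Pi$ be the semigroup of $Y$ and $f\in C_b^\infty$. By It\^o's formula and \eqref{grad} with $p=2$, the martingale $\Pi_{r'-s}f(Y_s)$ has variance at most $C\delta\,Ef(Y_{r'})^2$ at time $r$. So conditional expectation given $Y_r$, acting on centred functions of $Y_{r'}$, has $L^2$-norm at most $(C\delta)^{1/2}$. Its adjoint has the same norm. This proves \eqref{mix1}.

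Now suppose that $\inf f>0$ and $\|f(Y_{r'})\|_2=1$. For $p\in[1,3/2]$ put
\[
M^{(p)}_s\triangleq\Pi_{r'-s}(f^p)(Y_s),\qquad m_p\triangleq\sup_{s\le r}\big(M_s^{(p)}\big)^{1/p}.
\]
Then $M_0^{(p)}\le1$. Let $p<\bar p\le3/2$. Applying \eqref{grad} to $f^p$ with exponent $\bar p/p$, we obtain
\[
\langle M^{(p)}\rangle_r^{1/2}\le C_{p,\bar p}\,\delta^{1/2}\,m_{\bar p}^{\,p}.
\]
Let $\Phi(x)\triangleq\min\{x^4,\delta^{-2N}x^2\}$. Then $\Phi(hx)\le h^4\Phi(x)$ for $h\ge1$ and $\Phi(hx)\le h^2\Phi(x)$ for $h\le1$. We apply the Burkholder--Davis--Gundy inequality for moderate functions \cite[Chapter IV, \S4]{RY} to $x\mapsto\Phi(x^{1/p})$. Its constant depends only on the doubling constant of this function, which is at most $16$. Hence
\[
E\Phi(m_p)\le C\big(1+E\Phi(\delta^{1/(2p)}m_{\bar p})\big)\le C\big(1+\delta^{1/2}E\Phi(m_{\bar p})\big),
\]
where $C$ depends on $p$ and $\bar p$ but not on $\delta$. We iterate this along $1=p_0<\dots<p_{4N}=3/2$. By Doob's inequality $Em_{3/2}^2\le C$, so $E\Phi(m_{3/2})\le C\delta^{-2N}$. It follows that $E\Phi(M_r^{(1)})\le C_N$.

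Split $M_r^{(1)}$ according to whether it exceeds $\delta^{-N}$. The lower part has $L^4$-norm at most $C_N$, and the upper part has $L^2$-norm at most $C_N\delta^N$. By H\"older's inequality, homogeneity and density,
\[
E[FG]\le C_N\big(\|F\|_{4/3}+\delta^N\|F\|_2\big)\|G\|_2
\]
for all bounded nonnegative functions $F$ of $Y_r$ and $G$ of $Y_{r'}$. Take $\{F,G\}=\{H,H'\}$. Both variables have mean one and $L^2$-norm at most $\|H\|_2$. Since $E[HH']=\|H'\|_2^2$ and $\|F\|_{4/3}\le\|F\|_1^{1/2}\|F\|_2^{1/2}$, we obtain \eqref{mix2}.
\end{proof}

\begin{lem}\label{lem-FK}
Let $K>0$ and $\beta>1$. There are $\alpha>0$ and $C<\infty$ with the following property. Let $\tilde V$ be a bounded Borel function on $(0,1]\times\bR^n$ with $0\le\tilde V(r,x)\le K/r$, and put $A_r\triangleq\int_0^r\tilde V(s,Y_s)\,ds$. Then
\begin{equation}\label{FK1}
Ee^{-\beta A_1}\le\big(Ee^{-A_1}\big)^{1+\alpha}.
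\end{equation}
Moreover, for $r\in\{2^{-j}:j\ge0\}$ and every event $\Omega'$ determined by $(Y_s)_{s\ge r}$,
\begin{equation}\label{FK2}
E\big[e^{-A_r};\Omega'\big]\le Cr^{-K}\,\bP(\Omega')^{1/2}\,Ee^{-A_1}.
\end{equation}
\end{lem}

\begin{proof}
By dominated convergence we may assume that $\tilde V$ vanishes for small $r$. For integers $k\le0$ put $Y^k\triangleq Y_{2^k}$ and $I_k\triangleq A_{2^k}-A_{2^{k-1}}\in[0,K]$. For $k>0$ let $Y^k$ be a constant and $I_k\triangleq0$. Then $A_1=\sum_kI_k$ is a finite sum. Given $Y^k$, the families $(Y^j,I_j)_{j\le k}$ and $(Y^j,I_j)_{j>k}$ are independent. Lemma \ref{lem-mix} holds for $Y^k$ and $Y^{k+l}$ with $\delta=2^{-l}$, for all $k\in\mathbb Z$ and $l\ge1$. Define
\[
F_k\triangleq\frac{E[\exp(-\sum_{j\le k}I_j)\,|\,Y^k]}{E\exp(-\sum_{j\le k}I_j)},\qquad
G_k\triangleq\frac{E[\exp(-\sum_{j>k}I_j)\,|\,Y^k]}{E\exp(-\sum_{j>k}I_j)} .
\]
Steps 1 and 2 treat $G_k$. The arguments for $F_k$ are the same with the order of the indices reversed, because Lemma \ref{lem-mix} is symmetric. The integer $l$ is chosen anew in each step, and depends only on $K$ and the model.

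\emph{Step 1: a uniform $L^2$ bound.} Put $I\triangleq I_{k+1}+\dots+I_{k+l}$ and $G'\triangleq E[G_{k+l}|Y^k]$. By the Markov property,
\begin{equation}\label{rec}
G_k=\frac{E[e^{-I}G_{k+l}\,|\,Y^k]}{E[e^{-I}G_{k+l}]}\le e^{lK}G'.
\end{equation}
Let $S\triangleq\sup_k\|G_k\|_2$, which is finite because $A_1$ is bounded. We use \eqref{mix2} as an inequality of Doeblin--Fortet type. It gives
\[
S^2\le C_Ne^{2lK}\big(S^{3/2}+2^{-lN}S^2\big).
\]
Choose $N$ with $2^N>e^{2K}$, and then $l$ with $C_Ne^{2lK}2^{-lN}\le1/2$. This bounds $S$ independently of $\tilde V$. Thus
\begin{equation}\label{L2}
\|F_k\|_2\le C_0,\qquad \|G_k\|_2\le C_0\qquad(k\in\mathbb Z).
\end{equation}
For $r=2^k$ we have $E[e^{-A_r};\Omega']=Ee^{-A_r}\,E[F_k;\Omega']$ and $A_1-A_r\le K\log(1/r)$. So \eqref{L2} implies \eqref{FK2}.

\emph{Step 2: summation of the variances.} We claim that
\begin{equation}\label{sumvar}
\sum_k(\Var F_k+\Var G_k)\le C\,EA_1 .
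\end{equation}
Put $\Theta\triangleq E[(1-e^{-I})G_{k+l}|Y^k]$. Then $0\le\Theta\le G'$, and \eqref{rec} reads $G_k=(G'-\Theta)/(1-E\Theta)$. Since $(1-e^{-I})^2\le1-e^{-I}\le I$,
\[
E\Theta\le EI+(EI\cdot\Var G_{k+l})^{1/2}.
\]
Distinguishing the cases $G'\le2$ and $G'>2$, we see that $\Theta^2\le2\Theta+4(G'-1)^2$. Hence
\[
\Var(G'-\Theta)\le10\Var G'+4E\Theta .
\]
If $E\Theta\le1/2$, this gives $\Var G_k\le40\Var G'+16E\Theta$. If $E\Theta>1/2$, then $\Var G_k\le2C_0^2E\Theta$ by \eqref{L2}. In both cases, \eqref{mix1} and Young's inequality show that, for large $l$,
\[
\Var G_k\le\tfrac12\Var G_{k+l}+C\,E[I_{k+1}+\dots+I_{k+l}].
\]
We sum over $k\ge k_0$, noting that $\Var G_k=0$ for $k\ge0$, and let $k_0\to-\infty$. This proves \eqref{sumvar}.

\emph{Step 3: the tilted mean.} Fix $k$ and put $F\triangleq E[F_{k-1-l}|Y^{k-1}]$ and $G\triangleq E[G_{k+l}|Y^k]$. Deleting the terms $I_j$ with $|j-k|\le l$ lowers $A_1$ by at most $(2l+1)K$. By the Markov property and \eqref{L2},
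\[
\frac{E[I_ke^{-A_1}]}{Ee^{-A_1}}\ge e^{-(2l+1)K}\,\frac{E[I_kFG]}{E[FG]}\ge e^{-(2l+1)K}C_0^{-2}\,E[I_kFG].
\]
Chebyshev's inequality and \eqref{mix1} give
\begin{align*}
4E[I_kFG]&\ge EI_k-K\,\bP(F<\tfrac12)-K\,\bP(G<\tfrac12)\\
&\ge EI_k-C2^{-l}(\Var F_{k-1-l}+\Var G_{k+l}).
\end{align*}
By \eqref{sumvar}, for large $l$ the sum of the right-hand sides over $k$ is at least $\frac12EA_1$. Therefore
\[
E[A_1e^{-A_1}]\ge c_0(K)\,EA_1\;Ee^{-A_1}
\]
with $c_0(K)>0$. We apply this to $h\tilde V$ for $h\in[1,\beta]$, with $c_0=c_0(\beta K)$. Together with Jensen's inequality it gives
\[
-\frac{d}{dh}\log Ee^{-hA_1}\ge c_0\,EA_1\ge-c_0\log Ee^{-A_1}.
\]
Integration over $[1,\beta]$ yields \eqref{FK1} with $\alpha=c_0(\beta-1)$.
\end{proof}

We next transfer \eqref{FK1} to the reversed diffusion. This is the only place where (H.3) is used.

\begin{prop}\label{prop-key}
Assume (H.1) and (H.3). Let $t<T$, $R>0$, $K>0$ and $\beta>1$. There are $\tau_0\in(t,T)$, $\alpha>0$ and $C<\infty$ such that
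\begin{equation}\label{key}
\hat P^{\beta V}_{\tau,t}\theta(z)\le C\big(\hat P^V_{\tau,t}\theta(z)\big)^{1+\alpha}
\end{equation}
for all $\tau\in[\tau_0,T]$, all $z\in B_R$, and all bounded Borel $V$ on $[0,\tau)\times\bR^d$ with $0\le V(s,y)\le K/(\tau-s)$.
\end{prop}

\begin{proof}
Since $\hat P^V_{\tau,t}\theta\le C$, we are free to decrease $\alpha$. By compactness it therefore suffices to prove \eqref{key} for $(\tau,z)$ near a given point $(T,z_0)$. The generator of $Z$ is
\[
\mathcal A=\frac12\sum_{j=1}^m\sigma_j^2-\partial_t+\hat\sigma_0,\qquad \hat\sigma_0\triangleq-\sigma_0+\sum_{j=1}^m(\mathrm{div}\,\sigma_j)\sigma_j .
\]

\emph{Step 1: a local model.} We find a smooth function $\chi$ with $\frac12\le\chi^2\le1$ near $(T,z_0)$ such that, in suitable local coordinates, $\chi^2\mathcal A$ agrees near this point with the generator of a model diffusion on $\bR^{1+d}$.

In case (H.3)(a) let $x=(x_0,\dots,x_d)\triangleq(t,y)-(T,z_0)$. Choose $\eps>0$ such that the coefficients are analytic near the cube $[-\eps,\eps]^{1+d}$, and put $\chi\triangleq\prod_i(1-x_i^2/\eps^2)$. Then $\chi^2\mathcal A=\frac12\sum_{j\ge1}U_j^2+U_0$, where
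\[
U_j=\chi\sigma_j,\qquad U_0=\chi\Big(\chi(-\partial_t+\hat\sigma_0)-\frac12\sum_{j\ge1}(\sigma_j\chi)\sigma_j\Big).
\]
Each of these fields has the form $\chi\sum_if_i(x)\partial_{x_i}$ with analytic $f_i$. The substitution $x_i=\eps\sin\vartheta_i$ turns it into
\[
\frac1\eps\sum_if_i(\eps\sin\vartheta_0,\dots,\eps\sin\vartheta_d)\,\cos\vartheta_i\prod_{k\ne i}\cos^2\vartheta_k\ \partial_{\vartheta_i},
\]
which is analytic and periodic on all of $\bR^{1+d}$. Such fields satisfy the UFG condition of Theorem \ref{thm-K}, by the following standard argument. The ring of analytic germs at a point is Noetherian. So, for some $N$, the elements of length $N+1$ of the family $\mathcal U$ in that theorem are analytic combinations of shorter elements on a neighbourhood of the point. By Leibniz' rule, the elements of length at most $N$ then generate all others on the same neighbourhood. A finite partition of unity on the torus gives bounded smooth coefficients.

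In case (H.3)(b) we take $\chi=1$ and keep the coordinates. The drift $-\partial_t+\hat\sigma_0$ differs from $-(\partial_t+\sigma_0)$ by a combination of $\sigma_1,\dots,\sigma_m$. So the bracket condition also holds with this drift, on a neighbourhood of $(T,z_0)$. Choose cut-off functions $\chi_1,\chi_2$ with compact support in that neighbourhood, such that $\chi_2=1$ near $(T,z_0)$ and $\chi_1=1$ near $\supp\chi_2$. Take the drift $-\partial_t+\chi_1\hat\sigma_0$ and the diffusion fields $\chi_1\sigma_j$ and $(1-\chi_2)\partial_{y^i}$. No element of $\mathcal U$ has a time component, and finitely many elements span $\bR^d$ uniformly. Inverting their Gram matrix gives the UFG condition.

\emph{Step 2: localization.} Let $O$ be a small bounded open neighbourhood of $(T,z_0)$ such that Step 1 applies near its closure and its time coordinate exceeds $\max\{t,T-\frac12\}$. We identify $O$ with its image in the model. Let $(\tau,z)$ lie in a fixed compact neighbourhood of $(T,z_0)$ inside $O$, and start $Z$ and $Y$ there. Denote their exit times from $O$ by $\hat\zeta$ and $\zeta$.

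Up to these times, $Y_r$ has the law of $Z_{s(r)}$, where $s'(r)=\chi^2(Z_{s(r)})$ and $s(0)=0$. In particular $r/2\le s(r)\le r$, $\hat\zeta\le\min\{\tau-t,\frac12\}$ and $\zeta\le1$. Extend $V$ by zero and put
\[
\tilde V(r,x)\triangleq1_O(x)\min\{(\chi^2V)(x),2K/r\}.
\]
The truncation is inactive before $\zeta$. Hence, under the time change, $A_\zeta$ corresponds to $\int_0^{\hat\zeta}V(Z_s)\,ds$.

Let $r=2^{-j}$ with $j\ge1$, and let $\Omega_r$ be the event that $Y_s\notin O$ for some $s\in[r,2r]$. As $Y$ has bounded coefficients, $\bP(\Omega_r)\le Ce^{-1/(Cr)}$. By \eqref{FK2}, for $h\in\{1,\beta\}$,
\[
E\big[e^{-hA_\zeta};r<\zeta\le2r\big]\le E\big[e^{-hA_r};\Omega_r\big]\le Cr^{-2hK}e^{-1/(Cr)}\,Ee^{-hA_1}.
\]
We sum over $r$ and use $A_\zeta\le A_1$. This gives an $r_0>0$, independent of $V$ and $(\tau,z)$, such that
\begin{equation}\label{loc}
Ee^{-\beta A_\zeta}\le C\,Ee^{-\beta A_1},\qquad E\big[e^{-A_\zeta};\zeta>r_0\big]\ge\tfrac12Ee^{-A_1}.
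\end{equation}
Since $c$ and $\theta$ are bounded, the first inequality gives $\hat P^{\beta V}_{\tau,t}\theta(z)\le C\,Ee^{-\beta A_1}$.

On $\{\zeta>r_0\}$ we have $V(Z_s)\le2K/r_0$ for $s\ge\hat\zeta$. By the strong Markov property and \eqref{dual}, the conditional mean of $\theta(X_{\tau-t})$ at time $\hat\zeta$ is at least $C^{-1}\theta(X_{\hat\zeta})$, which is bounded away from zero. So the second inequality in \eqref{loc} gives $Ee^{-A_1}\le C\hat P^V_{\tau,t}\theta(z)$. Now \eqref{key} follows from \eqref{FK1}.
\end{proof}

We return to the nonlinear equation. Let $S_{t,\tau}\phi$ be the value at time $t$ of the solution that equals the bounded function $\phi\ge0$ at time $\tau$; see Lemma \ref{lem-S}. The next lemma replaces an arbitrarily large penalty by one of controlled mass.

\begin{lem}\label{lem-mass}
Assume (H.1)--(H.3), and let $t<T$ and $R>0$. There are $\tau_0\in(t,T)$, $\omega\in(0,1)$ and $C<\infty$ with the following property. For every $\tau\in[\tau_0,T]$, every bounded $\bar\phi\ge0$ supported in $B_R$ and every $\eps>0$, there is a function $\phi_\eps$ with $0\le\phi_\eps\le\bar\phi$ and
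\begin{equation}\label{mass}
\int\phi_\eps\,dy\le C\eps^{\omega-1}\|S_{t,\tau}\bar\phi\|_\theta,\qquad
\|S_{t,\tau}\phi_\eps\|_\theta\ge(1-C\eps^{\omega})\|S_{t,\tau}\bar\phi\|_\theta .
\end{equation}
\end{lem}

\begin{proof}
Choose $h\in(0,1)$ with $\Lambda h^{q}\le\kappa h/2$. By (H.2), $g(hx)\le\Lambda hx+\frac h2g(x)$. Hence
\begin{equation}\label{superlin}
g'(x)\ge g[x,hx]\ge\beta\,g[x,0]-C,\qquad\beta\triangleq\frac{1-h/2}{1-h}>1 .
\end{equation}
By \eqref{gq} and \eqref{KO} there is a $K$ such that $g[S_{s,\tau}\phi,0]\le K/(\tau-s)$ for all $\phi$ and all $s<\tau\le T$. Take $\tau_0$ and $\alpha$ from Proposition \ref{prop-key}, and put $\omega\triangleq\alpha/(1+\alpha)$.

The functional $J(\phi)\triangleq\|S_{t,\tau}\phi\|_\theta$ is increasing, concave and continuous on the set $\{0\le\phi\le\bar\phi\}$. This set is convex and weakly compact in $L^2(B_R)$. So the maximum
\[
\Psi(\eps)\triangleq\max_{0\le\phi\le\bar\phi}\Big(J(\phi)-\eps\int\phi\,dy\Big)
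\]
is attained at some $\phi_\eps$. Let $v\triangleq S_{\cdot,\tau}\phi_\eps$ and $V\triangleq g[v,0]$.

For a Borel set $B$, compare $\phi_\eps$ with $(1-\delta1_B)\phi_\eps$ and let $\delta\downarrow0$. The corresponding solutions converge uniformly to $v$. By \eqref{diff}, \eqref{dual} and dominated convergence,
\[
\int_B\phi_\eps\,\big(\hat P^{g'(v)}_{\tau,t}\theta-\eps\big)\,dy\ge0 .
\]
In view of \eqref{superlin} and \eqref{key}, it follows that
\[
\eps\le\hat P^{g'(v)}_{\tau,t}\theta\le C\hat P^{\beta V}_{\tau,t}\theta\le C\big(\hat P^V_{\tau,t}\theta\big)^{1+\alpha}\qquad\text{a.e. on }\{\phi_\eps>0\}.
\]
On the other hand, \eqref{diff} with $\phi'=0$ gives $\langle\phi_\eps,\hat P^V_{\tau,t}\theta\rangle=J(\phi_\eps)\le J(\bar\phi)$. Since $1/(1+\alpha)=1-\omega$, this proves the first estimate in \eqref{mass}.

Using $\phi_\eps$ as a competitor for $\Psi(2\eps)$, we find
\[
\Psi(\eps)-\Psi(2\eps)\le\eps\int\phi_\eps\,dy\le C\eps^\omega J(\bar\phi).
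\]
Replace $\eps$ by $2^{-j}\eps$ and sum over $j\ge1$. As $\bar\phi$ is integrable, $\Psi(0+)=J(\bar\phi)$. Therefore $J(\phi_\eps)\ge\Psi(\eps)\ge(1-C\eps^\omega)J(\bar\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sigma}]
Let $u$ be a solution, $t<T$ and $\delta>0$. For $R\ge1$ apply Lemma \ref{lem-test} with a rescaled cut-off function that equals one on $B_{R/2}$ and is supported in $B_R$. Together with \eqref{KO} this gives, for $\tau\in[\frac{t+T}2,T)$,
\[
\|S_{t,\tau}(u_\tau1_{\bR^d\setminus B_R})\|_\theta\le C_t\int_{|y|\ge R/2}\theta\,dy .
\]
Fix $R$ such that the right-hand side is at most $\delta$. By subadditivity and monotonicity of $S$,
\[
\|u_t\|_\theta-\delta\le\|S_{t,\tau}(u_\tau1_{B_R})\|_\theta\le\|u_t\|_\theta .
\]
Apply Lemma \ref{lem-mass} to $\bar\phi=u_{\tau_n}1_{B_R}$, with $\tau_n\uparrow T$ and a fixed small $\eps$. We obtain $\phi^n\le u_{\tau_n}$ such that
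\[
\sup_n\int\phi^n\,dy<\infty,\qquad\|S_{t,\tau_n}\phi^n\|_\theta\ge\|u_t\|_\theta-2\delta .
\]
Lemma \ref{lem-lim} with $t_0=t$ now provides a moderate solution $w\le u$ with $\|w_t\|_\theta\ge\|u_t\|_\theta-2\delta$.

Fix a sequence $t_j\uparrow T$. If $w,w'\le u$ are moderate, Lemma \ref{lem-lim}(a) with $\psi_j=w_{t_j}\vee w'_{t_j}$ gives a moderate solution between $w\vee w'$ and $u$. Hence there is an increasing sequence of moderate solutions $w^n\le u$ such that $\|w^n_{t_j}\|_\theta\to\|u_{t_j}\|_\theta$ for every $j$. Its limit is a solution that agrees with $u$ at all times $t_j$, and therefore equals $u$.
\end{proof}

\section{Terminal traces and uniqueness of solutions}

We now derive the classification from Theorem \ref{thm-sigma}. The scheme is that of Dynkin and Kuznetsov \cite{DK}. We give complete arguments because no transition density is available.

\begin{thm}\label{thm-trace}
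Assertion (i) of Theorem \ref{thm-main} holds under (H.1)--(H.2). Assertion (iii) holds under (H.1)--(H.3).
\end{thm}

The three lemmas of this section use only (H.1)--(H.2). For a measure $\nu$ with $\int\theta\,d\nu<\infty$, define the measure $H_t\nu$ by $\int\psi\,d(H_t\nu)\triangleq\int\hat P_{T,t}\psi\,d\nu$. By \eqref{dual} and dominated convergence, $H_t\nu\to\nu$ vaguely as $t\uparrow T$.

Suppose that $H_t\nu=h_t\,dy$ for all $t<T$. Then, for any given Lebesgue null subset of $Q$ and $\nu$-a.e.\ $z$, the process $Z$ spends no time in that set under $\hat\bP_{T,z}$. So the choice of versions is immaterial below. Moreover, the Markov property gives
\begin{equation}\label{cut}
\langle P^V_{t,r}h_r,\psi\rangle=\int\hat P^{V1_{[0,r)}}_{T,t}\psi\,d\nu,\qquad t\le r<T,\quad|\psi|\le C\theta .
\end{equation}

\begin{lem}\label{lem-rep}
Every moderate solution $w$ belongs to $L^q_\theta(Q)$ and has a terminal value $\nu$ with $\int\theta\,d\nu<\infty$. The measure $H_t\nu$ has a density $h_t\ge w_t$. If $w'$ is another moderate solution, with terminal value $\nu'$, then
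\begin{equation}\label{rep}
\langle w_t-w'_t,\psi\rangle=\int\hat P_{T,t}^{g[w,w']}\psi\,d(\nu-\nu'),\qquad|\psi|\le C\theta .
\end{equation}
In particular, $w\le w'$ if and only if $\nu\le\nu'$.
\end{lem}

\begin{proof}
By \eqref{mild}, as $r\uparrow T$ the functions $P_{t,r}w_r$ increase to
\[
h_t\triangleq w_t+\int_t^TP_{t,s}g(w_s)\,ds,
\]
and $\sup_t\|h_t\|_\theta<\infty$. For $t=0$, \eqref{dual} and (H.2) show that $w\in L^q_\theta(Q)$.

Let $\nu$ be a vague limit point of $w_r\,dy$ as $r\uparrow T$, and let $\psi\in C_c(\bR^d)$. The function $\hat P_{r,t}\psi(z)$ is continuous in $(r,z)$ and bounded by $C\theta^2(z)$. Hence
\[
\langle h_t,\psi\rangle=\lim_{r\uparrow T}\langle w_r,\hat P_{r,t}\psi\rangle=\int\hat P_{T,t}\psi\,d\nu .
\]
Thus $H_t\nu=h_t\,dy$. Letting $t\uparrow T$ shows that the limit point $\nu$ is unique.

By \eqref{diff}, $w_t-w'_t=P^{g[w,w']}_{t,r}(w_r-w_r')$. The function $P_{t,r}(h_r-w_r)=\int_r^TP_{t,s}g(w_s)\,ds$ tends to zero in $\|\cdot\|_\theta$ as $r\uparrow T$, and the same holds for $w'$. So \eqref{rep} follows from \eqref{cut} by dominated convergence.
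\end{proof}

The next lemma is the counterpart of the theorem of Baras and Pierre \cite{BP} for the heat equation. Its proof uses Fuglede's argument on convergence along almost all curves \cite{Fuglede}.

\begin{lem}\label{lem-N}
The terminal values of moderate solutions are exactly the measures in $\cN$.
\end{lem}

\begin{proof}
Let $w$ be moderate with terminal value $\nu$, and put $V\triangleq g[w,0]$. By \eqref{gq}, $\Sigma(V)=\Gamma_w$. For $\psi\in C_c(\bR^d)$, the function $\hat P^V_{T,t}\psi$ vanishes on $\Gamma_w$ and tends to $\psi$ off $\Gamma_w$ as $t\uparrow T$. So \eqref{rep} with $w'=0$ gives $\nu(\Gamma_w)=0$. For $0\le f\in L^{q'}_\theta(Q)$, the same formula and H\"older's inequality yield
\[
\int\hat E_{T,z}\Big[\int_0^Te^{\int_0^s(c-V)(Z_r)dr}\,\theta(X_s)f(Z_s)\,ds\Big]\nu(dz)=\int_0^T\langle w_t,f_t\theta\rangle\,dt<\infty .
\]
For $z\notin\Gamma_w$ the factor multiplying $f(Z_s)$ has a.s.\ a positive infimum in $s$. Hence $\nu(\Sigma(f))=0$, and $\nu\in\cN$.

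Conversely, let $\nu\in\cN$. We first show that $H_t\nu$ has a density. Let $B$ be a Lebesgue null Borel set. Put $\varphi(r,z)\triangleq\hat\bP_{r,z}(X_{r-t}\in B)$ for $r>t$, and $\varphi\triangleq0$ for $r\le t$. By \eqref{dual}, $\varphi=0$ a.e.\ in $Q$. Under $\hat\bP_{T,z}$, the process $\varphi(Z_s)$, $s<T-t$, is a modification of a continuous martingale starting at $\varphi(T,z)$. Therefore $\{\varphi(T,\cdot)>0\}\subset\Sigma(f)$ for $f(r,y)=\varphi(r,y)/(T-r)$. This set is thus polar, and $H_t\nu(B)=0$. So $H_t\nu=h_t\,dy$, where $P_{t,r}h_r=h_t$ and $\sup_t\|h_t\|_\theta<\infty$.

Choose $t_k\uparrow T$ and numbers $n_k$ with $\|(h_{t_k}-n_k)^+\|_\theta\to0$. Put $v^k\triangleq S_{\cdot,t_k}(h_{t_k}\wedge n_k)\le h$. After passing to a subsequence, Lemma \ref{lem-lim} gives a moderate solution $w\le h$ such that
\[
\langle w_{t_j},\psi\rangle\ge\lim_k\langle v^k_{t_j},\psi\rangle\qquad\text{for all $j$ and all }0\le\psi\in C_c(\bR^d).
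\]

By \eqref{mild} and \eqref{dual}, $\int_0^{t_k}\|g(v^k_s)\|_\theta\,ds\le C$. So the potentials $V_k\triangleq g[v^k,0]1_{[0,t_k)}$ are bounded in $L^{q'}_\theta(Q)$. By Mazur's lemma there are $V\ge0$ and convex combinations $\bar V_n$ of $\{V_k:k\ge n\}$ such that
\[
f\triangleq V+\sum_n|\bar V_n-V|\in L^{q'}_\theta(Q).
\]
For $\nu$-a.e.\ $z$, almost surely, $f(Z_s)$ is finite for a.e.\ $s$ and integrable near $s=0$. We have $\bar V_n\le f$. By \eqref{KO}, the $\bar V_n$ are also uniformly bounded on each strip for large $n$. Hence $\bar V_n(Z_\cdot)\to V(Z_\cdot)$ in $L^1(0,T)$ almost surely, for $\nu$-a.e.\ $z$.

By \eqref{diff} and \eqref{cut}, $\langle v^k_t,\psi\rangle=\int\hat P^{V_k}_{T,t}\psi\,d\nu+o(1)$ as $k\to\infty$. The convexity of the exponential function now gives
\[
\langle w_{t_j},\psi\rangle\ge\lim_n\int\hat P^{\bar V_n}_{T,t_j}\psi\,d\nu=\int\hat P^V_{T,t_j}\psi\,d\nu .
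\]
The right-hand side tends to $\int\psi\,d\nu$ as $j\to\infty$, because $V(Z_\cdot)$ is integrable. Since also $w\le h$, the terminal value of $w$ is $\nu$.
\end{proof}

\begin{lem}\label{lem-class}
For every solution $u$, the measure $\nu_u$ is $\sigma$-finite and vanishes on polar sets. Moreover,
\[
\cN_u\triangleq\{\varrho\in\cN:\ u^\varrho\le u\}=\cN(\Gamma_u,\nu_u).
\]
\end{lem}

\begin{proof}
By \eqref{rep}, $\cN_u$ contains every measure dominated by one of its elements. It also contains every increasing limit of its elements that lies in $\cN$. If $\varrho,\varrho'\in\cN_u$, Lemma \ref{lem-lim}(a) gives a moderate solution between $u^\varrho\vee u^{\varrho'}$ and $u$, so $\varrho\vee\varrho'\in\cN_u$.

Let $\varrho\in\cN$ be carried by $\Gamma_u$. Put $w\triangleq u^\varrho$, and let $h_t$ be the density of $H_t\varrho$. Then
\[
w_t-u_t=P_{t,r}^{g[w,u]}(w_r-u_r)\le P^{g[u,0]}_{t,r}h_r .
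\]
By \eqref{cut} and \eqref{gq}, the $\|\cdot\|_\theta$-norm of the right-hand side tends to $\int\hat P^{g[u,0]}_{T,t}\theta\,d\varrho=0$ as $r\uparrow T$. So $\varrho\in\cN_u$.

The function $e_u\triangleq\hat P^{g[u,u]}_{T,0}\theta$ is strictly positive off $\Gamma_u$, by \eqref{gq}. From \eqref{rep} we get
\begin{equation}\label{eu}
\int e_u\,d(\varrho-\varrho')\le\|u_0^\varrho-u_0^{\varrho'}\|_\theta\le\|u_0-u_0^{\varrho'}\|_\theta\qquad\text{for }\varrho'\le\varrho\in\cN_u .
\end{equation}
With $\varrho'=0$ this shows that $\int e_u\,d\varrho$ is bounded on the upward directed family defining $\nu_u$. Hence $\nu_u$ is $\sigma$-finite and is the limit of an increasing sequence $\varrho_n\in\cN_u$. In particular it vanishes on polar sets.

If $\varrho\in\cN(\Gamma_u,\nu_u)$, the measures $(1_{\Gamma_u}\varrho)\vee(\varrho\wedge\varrho_n)$ lie in $\cN_u$ and increase to $\varrho$. So $\varrho\in\cN_u$. The reverse inclusion follows from the definition of $\nu_u$.
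\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-trace}]
Assertion (i) follows from Lemmas \ref{lem-rep} and \ref{lem-N}.

For any pair, the class $\cN(\Gamma,\nu)$ is stable under $\vee$. Fix $t_j\uparrow T$. Choose an increasing sequence $\varrho_n$ in this class along which $\|u^{\varrho_n}_{t_j}\|_\theta$ tends to its supremum over the class, for every $j$. By Lemma \ref{lem-S}, the $u^{\varrho_n}$ increase to a solution. By the choice of the sequence, this solution dominates every $u^\varrho$ with $\varrho\in\cN(\Gamma,\nu)$. Thus $u^{\Gamma,\nu}=\lim_nu^{\varrho_n}$ exists.

Now assume (H.3). By Theorem \ref{thm-sigma} and Lemma \ref{lem-class}, every solution satisfies $u=u^{\Gamma_u,\nu_u}$. So its trace is closed, and $u\le u'$ if and only if $\cN(\Gamma_u,\nu_u)\subset\cN(\Gamma_{u'},\nu_{u'})$.

Finally, let $(\Gamma,\nu)$ be closed and $u\triangleq u^{\Gamma,\nu}=\lim_nu^{\varrho_n}$. Clearly $\cN(\Gamma,\nu)\subset\cN_u$. If $\varrho\in\cN_u$, then \eqref{eu} gives
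\[
\int e_u\,d(\varrho\vee\varrho_n-\varrho_n)\le\|u_0-u_0^{\varrho_n}\|_\theta\to0 .
\]
Hence $\varrho\le\lim_n\varrho_n\le\nu$ off $\Gamma\cup\Gamma_u$. Since $\varrho(\Gamma_u\setminus\Gamma)=0$, we get $\varrho\in\cN(\Gamma,\nu)$. By Lemma \ref{lem-class}, $(\Gamma,\nu)$ is the trace of $u$.
\end{proof}

\begin{rmk}
As in \cite{DK}, closedness of a pair is an implicit condition. It holds for all classical data, that is, whenever $\Gamma$ is closed in $\bR^d$ and $\nu$ is a Radon measure on $\bR^d\setminus\Gamma$ that vanishes on polar sets. Indeed, let $u=u^{\Gamma,\nu}$, and let $\varphi\in C_c^\infty(\bR^d\setminus\Gamma)$ with $0\le\varphi\le1$. Applying Lemma \ref{lem-test} to $u^{\varrho_n}$ and letting $\tau\uparrow T$ and $n\to\infty$, we get $\varphi^2u^{q-1}\in L^{q'}_\theta(Q)$. So $\Gamma_u\cap\{\varphi>0\}$ is polar.
\end{rmk}

\section{A counterexample with smooth coefficients}

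We finally show that (H.3) cannot be dropped. In the example the noise acts in short bursts, separated by much longer periods of pure absorption. Any finite terminal mass on a certain Cantor set is absorbed, whereas an infinite mass survives through the Gaussian tails.

\begin{thm}\label{thm-counter}
Let $d=m=1$, $T=1$, $b=0$ and $g(x)=x^2$. There is a function $\sigma\in C_c^\infty(\bR)$ of time alone for which \eqref{PDE} has a nonzero solution $u$ that dominates no nonzero moderate solution. This solution has the same fine trace as the zero solution.
\end{thm}

\begin{proof}
We use the variable $s=1-t$ and write $v(s)$ for $v_{1-s}$. Let $\mathsf N$ be a standard normal variable.

\emph{Step 1: the coefficient.} We construct times $s_k$ and compact sets $D_k$, where $D_k$ is a finite union of intervals of length $\ell_k$. Start with $s_0=1/2$, $D_0=[0,1]$ and $\ell_0=1$. Given level $k-1$, choose an integer $n_k\ge k/s_{k-1}$ and put
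\[
\pi_k\triangleq\bP(n_k\le\mathsf N\le n_k+1),\qquad s_k\triangleq\pi_ks_{k-1}/4 .
\]
Choose $f_k\in C_c^\infty((s_k,2s_k))$ with $\int f_k^2=1$. Divide each interval of $D_{k-1}$ into $j_k$ equal cells. Let $D_k$ consist of the leftmost closed subinterval of relative length $1/n_k$ of each cell. Thus $\ell_k=\ell_{k-1}/(j_kn_k)\le\ell_{k-1}/2$. We take $j_k$ so large that $\|\ell_kf_k\|_{C^k}\le2^{-k}$. Then
\[
\sigma(1-s)\triangleq\sum_{k\ge1}\ell_kf_k(s)
\]
is smooth with compact support. Moreover,
\begin{equation}\label{cells}
|D_k|\le1/n_k,\qquad\bP(y+\ell_k\mathsf N\in D_k)\ge\pi_k\quad\text{for }y\in D_{k-1}.
\end{equation}

\emph{Step 2: the solution.} Let $v^k$ solve the equation for $s\ge s_k$ with $v^k(s_k)=(2s_k)^{-1}1_{D_k}$. By comparison, $v^k(s)\le1/s$. So the Feynman--Kac factor over $[s_k,2s_k]$ is at least $1/2$, and \eqref{diff} and \eqref{cells} give
\[
v^k(2s_k)\ge\frac{\pi_k}{4s_k}=\frac1{s_{k-1}}\qquad\text{on }D_{k-1}.
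\]
On $[2s_k,s_{k-1}]$ the noise vanishes, so $\partial_s(1/v^k)=1$. It follows that $v^k(s_{k-1})\ge(2s_{k-1})^{-1}1_{D_{k-1}}$. By Lemma \ref{lem-lim}(a), the $v^k$ increase to a nonzero solution $u$ with $u(s)\le1/s$.

\emph{Step 3: moderate minorants.} Let $D_\infty\triangleq\bigcap_kD_k$. A compact set disjoint from $D_\infty$ is disjoint from $D_k$ for large $k$. Lemma \ref{lem-test}, applied to $v^k$, therefore shows that $u(s)\to0$ in $L^1_{loc}(\bR\setminus D_\infty)$ as $s\downarrow0$.

Let $w\le u$ be moderate. Its terminal value $\nu$ is then a finite measure on $D_\infty$. By Lemma \ref{lem-rep}, $w(s_{k-1})$ is dominated by the convolution of $\nu$ with the centred Gaussian density of variance $\sum_{j\ge k}\ell_j^2\le2\ell_k^2$. By Chebyshev's inequality, at most half the mass of this convolution lies outside the $2\ell_k$-neighbourhood of $D_k$. That neighbourhood has length at most $5/n_k$, and $w(s_{k-1})\le1/s_{k-1}$. Hence
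\[
\int w(s_{k-1})\,dy\le\frac5{n_ks_{k-1}}+\frac{\nu(\bR)}2\le\frac5k+\frac{\nu(\bR)}2 .
\]
Letting $k\to\infty$ gives $\nu(\bR)\le\nu(\bR)/2$. So $\nu=0$ and $w=0$. By Lemma \ref{lem-class}, $\cN(\Gamma_u,\nu_u)=\{0\}$, which is also the class of the trace of the zero solution.
\end{proof}

\appendix

\section{Auxiliary results on degenerate equations}

\subsection{Kusuoka's integration by parts formula}

The following result is due to Kusuoka \cite{Kusuoka} and extends earlier work of Kusuoka and Stroock; see also \cite{CMN}. Here $C_b^\infty$ denotes the smooth functions that are bounded together with all their derivatives.

\begin{thm}\label{thm-K}
Let $U_0,\dots,U_l$ be $C_b^\infty$ vector fields on $\bR^n$. Let $\mathcal U$ consist of $U_1,\dots,U_l$ and of all Lie brackets of length at least two of $U_0,\dots,U_l$. Assume the \emph{UFG condition}: the $C_b^\infty$-module generated by $\mathcal U$ is generated by a finite subset of $\mathcal U$. Let
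\[
dY^x=U_0(Y^x)\,dr+\sum_{j=1}^lU_j(Y^x)\circ dW^j,\qquad Y_0^x=x,\qquad\Pi_rf(x)\triangleq Ef(Y^x_r).
\]
Then there are random variables $\Xi_j(r,x)$, $j=1,\dots,l$, such that
\[
U_j\Pi_rf(x)=E[\Xi_j(r,x)f(Y_r^x)],\qquad f\in C_b^\infty,\quad r\in(0,1],
\]
and $\sup_{r\in(0,1],\,x\in\bR^n}r^{1/2}\|\Xi_j(r,x)\|_k<\infty$ for every $k<\infty$.
\end{thm}

By H\"older's inequality, for every $p>1$ and $j\ge1$,
\begin{equation}\label{grad}
|U_j\Pi_rf|\le C_p\,r^{-1/2}(\Pi_r|f|^p)^{1/p},\qquad r\in(0,1].
\end{equation}

\subsection{Duality}\label{app-dual}

We verify \eqref{dual} under (H.1). Suppose first that $b$ and $\sigma$ have compact support, and let $f,\psi\in C_c^\infty$. The Kolmogorov equations show that $s\mapsto\langle P_{s,r}f,\hat P_{s,t}\psi\rangle$ is constant. This is the duality for $V=0$.

In general, multiply $b$ and $\sigma$ by a cut-off function $\varphi(y/n)$. The bounds in (H.1) hold uniformly in $n$, so we may let $n\to\infty$. The identity extends to nonnegative Borel $f$ and $\psi$. It extends to bounded $V$ by expanding the exponential and using the Markov property, and to all $V\ge0$ by truncation.

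Since $|L^*\theta^j|\le C\theta^j$, the bounds on $\hat P_{r,t}\theta^j$ follow from It\^o's formula. For $\psi\in C_c^2$, It\^o's formula also gives $\hat P_{r,t}\psi=\psi+\int_t^r\hat P_{r,s}L^*\psi\,ds$. So \eqref{mild} implies the weak formulation
\begin{equation}\label{weak}
\langle u_t,\psi\rangle=\langle u_r,\psi\rangle+\int_t^r\big(\langle u_s,L^*\psi\rangle-\langle g(u_s),\psi\rangle\big)\,ds .
\end{equation}

\subsection{Equations with bounded terminal values}

In this subsection we assume (H.1)--(H.2).

\begin{lem}\label{lem-S}
Let $\tau\le T$ and let $\phi\ge0$ be bounded and Borel. There is a unique bounded Borel $v\ge0$ on $[0,\tau]\times\bR^d$ with $v_\tau=\phi$ that satisfies \eqref{mild} everywhere for $t\le r\le\tau$. We write $v_t=S_{t,\tau}\phi$. If $v'=S_{\cdot,\tau}\phi'$, then
\begin{equation}\label{diff}
v_t-v_t'=P^{g[v,v']}_{t,\tau}(\phi-\phi').
\end{equation}
The map $S_{t,\tau}$ is monotone, concave, subadditive, dominated by $P_{t,\tau}$ and Lipschitz for $\|\cdot\|_\theta$. Moreover,
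\begin{equation}\label{KO}
S_{t,\tau}\phi\le\big(\kappa(q-1)(\tau-t)\big)^{-1/(q-1)} .
\end{equation}
A Borel function $u\ge0$ that is bounded on strips is a solution if and only if $u_t=S_{t,r}u_r$ a.e.\ for all $t\le r<T$.
\end{lem}

\begin{proof}
Replace $g(x)$ by $g(x^+\wedge\sup\phi)$, which is Lipschitz, and use Picard iteration. For bounded $V\ge0$ and bounded $f$, the unique bounded solution of
\[
w_t=P_{t,\tau}w_\tau+\int_t^\tau P_{t,s}(f_s-V_sw_s)\,ds
\]
is given by the Feynman--Kac formula $w_t=P^V_{t,\tau}w_\tau+\int_t^\tau P^V_{t,s}f_s\,ds$. Applied to $v$, it shows that $0\le v\le\sup\phi$, so the truncation is inactive. Applied to differences, it gives \eqref{diff}. Uniqueness, monotonicity, domination and the Lipschitz property follow.

The formula also gives comparison with functions that solve the equation with an additional source term of one sign. For a sum of solutions the source is nonnegative, because $g$ is superadditive. For a convex combination it is nonpositive. For the solution of $\bar v'=\kappa\bar v^q$ with $\bar v(\tau)=\sup\phi$ it is nonnegative. This proves subadditivity, concavity and \eqref{KO}. The last assertion follows from the same uniqueness argument, since $P$ respects null sets.
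\end{proof}

\begin{lem}\label{lem-test}
Let $v=S_{\cdot,\tau}\phi$. Let $\varphi\in C_c^\infty(\bR^d)$ with $0\le\varphi\le1$, and put $\psi\triangleq\theta\varphi^{2q'}$. Then
\[
\langle v_t,\psi\rangle+\int_t^\tau\langle v_s^q,\psi\rangle\,ds\le C\langle\phi,\psi\rangle+C_\varphi(\tau-t)\int_{\supp D\varphi}\theta\,dy .
\]
The constant $C_\varphi$ depends on $\varphi$ only through a bound for $(1+|y|)|D\varphi|+(1+|y|)^2|D^2\varphi|$.
\end{lem}

\begin{proof}
Since $2q'-2=2q'/q$, we have $L^*\psi\le C\psi+C_\varphi\theta\varphi^{2q'/q}1_{\supp D\varphi}$. By Young's inequality and (H.2),
\[
vL^*\psi-g(v)\psi\le Cv\psi-\tfrac\kappa2v^q\psi+C_\varphi\theta1_{\supp D\varphi}.
\]
The claim follows from \eqref{weak} and Gronwall's inequality.
\end{proof}

The last lemma replaces the compactness that hypoellipticity would provide.

\begin{lem}\label{lem-lim}
Let $t_0<t_1<\dots$ increase to $T$.
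\begin{itemize}
\item[(a)] Let $\psi_j\ge0$ be bounded with $\psi_j\le S_{t_j,t_{j+1}}\psi_{j+1}$ a.e. Then $S_{\cdot,t_j}\psi_j$ increases to the least solution $w$ such that $w_{t_j}\ge\psi_j$ for all $j$. One has $w_t\le\liminf_jP_{t,t_j}\psi_j$. In particular, $w$ is moderate if $\sup_j\|\psi_j\|_\theta<\infty$.
\item[(b)] Let $v^n=S_{\cdot,\tau_n}\phi^n$ with $\tau_n\to T$. Along a subsequence, $v^n_{t_j}$ converges weak$^*$ in $L^\infty$ for every $j$. The limits $\psi_j$ satisfy the hypothesis of (a), and $\|\psi_j\|_\theta\le C\sup_n\|\phi^n\|_\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{KO} and from the monotonicity, domination and continuity of $S$.

In (b) the subsequence exists by \eqref{KO} and a diagonal argument. The bound on $\|\psi_j\|_\theta$ follows from \eqref{dual}. Fix $j$. By Mazur's lemma, convex combinations $\sum_nc_nv^n_{t_{j+1}}$ taken from ever later tails of the sequence converge to $\psi_{j+1}$ in $\|\cdot\|_\theta$. By concavity,
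\[
\sum_nc_nv^n_{t_j}\le S_{t_j,t_{j+1}}\Big(\sum_nc_nv^n_{t_{j+1}}\Big).
\]
The left-hand side tends weakly to $\psi_j$, and the right-hand side tends to $S_{t_j,t_{j+1}}\psi_{j+1}$.
\end{proof}

\end{document}
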